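# Can Privacy Noise Erase a Group All at Once? The Possible Shapes of Noisy Chernoff Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise protects privacy, but it also makes the classes within each demographic group harder to separate. The Noisy Chernoff Difference measures the resulting disparity by comparing two curves, each giving a group's Chernoff Information as a function of the noise variance. We ask which curves can occur. For arbitrary data, every nonincreasing curve can be approximated, even when one class is Gaussian, so a tiny change in privacy can erase one group and spare the other. For log-concave classes, we show that this is impossible in every dimension. The curve is convex, and its logarithmic loss is within a universal factor of a concave function. Conversely, every concave loss occurs in the limit, up to a factor $1-1/e$. Exponential decay is therefore the fastest possible. As an application, we determine the order of the number of noise levels needed to audit fairness on log-concave data.

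## 1 Introduction

The privacy level of a learning system is often revised after its fairness has been examined. Measurements taken at a few noise levels are then trusted at others. This is reasonable only if the effect of noise on each group has some regularity.

Nichani, Hsu, Chen and Jeong (2026) study this effect through the Chernoff Information $C(t)$ between a group's two classes after adding noise of variance $t$. In their isotropic Gaussian model every curve has the form $a/(\sigma^2+t)$, and the gap between two groups behaves in one of three ways. For other data they estimate the gap on a grid of noise levels. Which features of the Gaussian curves persist in general, and what can happen between grid points? Our contributions are as follows.

- We show that **arbitrary data obey no constraint beyond monotonicity** (Theorem 1).
- For log-concave classes, we prove that **privacy has diminishing cost**. Chernoff Information, and every Rényi divergence of order in $(0,1)$, is convex in $t$ (Theorem 2).
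- Our main result **characterizes the log-concave curves** up to a universal factor in the exponent. The losses $\log(C(0)/C(t))$ are, up to this factor and limits, exactly the concave nondecreasing functions vanishing at zero (Theorem 3). The factor cannot be removed. The same example gives a negative answer to a log-convexity question of Klartag and Ordentlich (2024).
- We show that **auditing** log-concave data of separability at most $K$ to accuracy $\alpha$, for $1\le\alpha\ll K$, takes $\Theta(\sqrt{K/\alpha})$ noise levels. For arbitrary data no finite number suffices (Theorem 4).

## 2 Related Works

**Chernoff Information and Fairness.** Dutta et al. (2020) related unequal Chernoff Information across groups to a trade-off between fairness and accuracy. Nichani et al. (2026) added privacy noise and classified the isotropic Gaussian case. Our results use no parametric model.

**Divergences along the Heat Flow.** The closest result is Theorem 2.4 of Klartag and Putterman (2023). It implies that the $\chi^2$-divergence from a log-concave reference is log-convex in $t$. Klartag and Ordentlich (2024) obtain convexity, subject to a regularity hypothesis, for the Kullback–Leibler (KL) divergence and for power divergences of order up to two. See also Wibisono (2025). They point out that their condition excludes the Hellinger divergence, and they leave log-convexity of KL unresolved.

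These results assume only that the reference is log-concave. Theorem 1 shows that this assumption gives no regularity for Chernoff Information. Other work treats large-noise asymptotics for a fixed pair (Chen and Niles-Weed, 2022) or the entropy of a single distribution (Costa, 1985; Gu and Sellke, 2026). To our knowledge, Theorems 2 and 3 are the first dimension-free convexity and no-cutoff theorems for orders below one.

**Techniques.** Theorem 1 applies soft covering (Wyner, 1975; Han and Verdú, 1993), whose threshold is related to all-or-nothing transitions (Niles-Weed and Zadik, 2020). Theorem 2 adapts the variance argument of Brascamp and Lieb (1976). Theorem 3 borrows the Bochner and Cauchy–Schwarz step of Klartag and Putterman, and bounds third moments by a Poincaré inequality, as in Eldan (2013). Its new ingredients are an average over the Chernoff parameter and dimension-free bounds on two nonlinear terms that are absent for $\chi^2$.

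## 3 Problem Setting and Background

Group $P$ has class-conditional distributions $P_0,P_1$ on $\mathbb R^d$, and group $Q$ has $Q_0,Q_1$.

**Privacy.** Following Nichani et al., we add noise $\gamma_t=\mathcal N(0,t\mathbf I)$ to the features and use its variance $t$ (their $\eta^2$) as the privacy parameter. Write $p_i$ for the density of $P_i*\gamma_t$. At $t=0$, densities are taken with respect to any common dominating measure.

**Definition 1 (Chernoff Curve).** Set
$$F(u,t)=-\log\int p_0^{1-u}p_1^{u},\qquad C(t)=\sup_{0<u<1}F(u,t).$$
We write $C_P,C_Q$ for the curves of the two groups. The Noisy Chernoff Difference is $\widetilde{\mathrm{CD}}_t=|C_P(t)-C_Q(t)|$. When $0<C(0)<\infty$, the *loss* is
$$\ell(t)=\log\frac{C(0)}{C(t)}.$$

With $n$ independent observations the Bayes error is $e^{-nC(t)+o(n)}$ (Chernoff, 1952). Thus $e^{\ell(t)}$ is the asymptotic factor by which noise increases the number of observations a group needs.

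The function $F$ is concave in $u$, and $F(u,t)/(1-u)$ is the Rényi divergence of order $u$. By data processing and weak lower semicontinuity (van Erven and Harremoës, 2014), $C$ is nonincreasing and $C(0+)=C(0)$. If $P_0\ne P_1$, then $C(t)>0$ for all $t$, since Gaussian convolution is injective.

A distribution is *log-concave* if it has a density $e^{-V}$, with $V$ convex, on the affine hull of its support. Examples include all Gaussians, Laplace and logistic distributions, and uniform distributions on convex bodies.

**Goal.** We want to describe the possible Chernoff curves, uniformly in the dimension. The two groups can be chosen independently and padded to a common dimension with uninformative coordinates, so it suffices to study one curve at a time.

## 4 Arbitrary Data: Fairness Can Collapse Abruptly

**Theorem 1.** *Let $0<t_1<\dots<t_n$, $c_1\ge\dots\ge c_n\ge0$ and $\epsilon>0$. For all large $d$ there is a distribution $P_1$ on $\mathbb R^d$ such that, with $P_0=\mathcal N(0,\mathbf I)$,*
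$$C(0)\le c_1\qquad\text{and}\qquad |C(t_i)-c_i|\le\epsilon\quad\text{for all }i.$$

The proof is in Appendix A. A random cloud of exponentially many Gaussian points remains distinguishable from a Gaussian until a critical noise level, and then becomes indistinguishable. Mixing clouds of different sizes produces any staircase.

In particular, two groups can have almost equal Chernoff Information $K$ throughout $[0,1]$, while their gap at $t=1.001$ is almost $K$. Adding a little noise in advance turns all the classes into finite Gaussian mixtures.

## 5 Log-Concave Data: Privacy Acts Gradually

### 5.1 Diminishing Cost

**Theorem 2.** *Let $P_0,P_1$ be log-concave. For $u\in(0,1)$ and $t>0$,*
$$\partial_t^2F(u,t)\ \ge\ \frac{u(1-u)}2\,\mathbb E\Big\|\nabla^2\log\frac{p_1}{p_0}\Big\|_{\mathrm{HS}}^2\ \ge\ 0,$$
*where the expectation is under the density proportional to $p_0^{1-u}p_1^u$. In particular, $C$ is convex.*

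The proof is in Appendix B. Each additional unit of noise variance removes no more separability than the preceding one.

**Corollary 1.** *If all four classes are log-concave and $C_P(0),C_Q(0)\le K$, then for $0<s<t$,*
$$|\widetilde{\mathrm{CD}}_t-\widetilde{\mathrm{CD}}_s|\le K(1-s/t).$$

*Proof.* Convexity gives $C(s)\le(1-s/t)C(0)+(s/t)C(t)$. Hence each group's drop $C(s)-C(t)$ lies in $[0,K(1-s/t)]$. ∎

### 5.2 The Possible Curves

Convexity would still allow a curve to fall linearly to almost zero, shortly after a measurement showed that half of the separability remained. Our main result rules this out. Call $\omega:[0,\infty)\to[0,\infty)$ a *concave loss* if it is continuous, concave and nondecreasing, with $\omega(0)=0$.

**Theorem 3.** *Let $c=2.5\times10^5$.*

*(i) Let $P_0,P_1$ be log-concave, in any dimension, with $0<C(0)<\infty$. Then for $0<s<t$,*
$$\frac{C(t)}{C(0)}\ \ge\ \left(\frac{C(s)}{C(0)}\right)^{c\,t/s}.\tag{1}$$
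*Moreover, there is a concave loss $\omega$ with $\omega/(1+c)\le\ell\le\omega$.*

*(ii) Conversely, let $\omega$ be a concave loss and $K>0$. There are log-concave pairs whose curves converge locally uniformly on $[0,\infty)$ to $Ke^{-b(t)}$, where $(1-1/e)\,\omega\le b\le\omega$. If $\omega$ is linear, then $b=\omega$.*

Suppose noise of variance $\tau$ halves a group's Chernoff Information. By (i), noise of variance $t\ge\tau$ leaves at least the fraction $2^{-ct/\tau}$. By (ii), the fraction $2^{-t/\tau}$ can be approached. Thus the half-life of a group controls its separability at every stronger privacy level, and the exponential form of this bound is optimal.

**Idea of the proof.** The optimal parameter $u$ moves with $t$, so we work with the average
$$\Phi(t)=\int_0^1F(u,t)\,du,$$
which lies between $C/2$ and $C$. Both $\Phi$ and $-\Phi'$ are averages with the same weight $u(1-u)/2$. The first averages the variance of the log-likelihood ratio, and the second averages its mean squared gradient. This leads to the following inequality, which Appendix C proves and then integrates.

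**Lemma 1.** *For distinct log-concave $P_0,P_1$, let $k(t)=-t\Phi'(t)/\Phi(t)$. Then*
$$\frac{t^2\Phi''}{\Phi}\ \ge\ k^2-36\sqrt k-18.$$

Without the last two terms, this would say that $\Phi$ is log-convex. They are small enough for large $k$ that their accumulated effect is bounded. We have not optimized the constants, but exact log-convexity does fail.

**Proposition 1.** *Let $P_0$ have density $\frac\lambda2e^{-\lambda|x|}$ on $\mathbb R$, and let $P_1$ be its translate by $2\lambda$. As $\lambda\to\infty$,*
$$\frac{C(t)}{\lambda^2}\to1-\frac t2\quad(0\le t\le1),\qquad \frac{\mathrm{KL}(p_1\|p_0)}{\lambda^2}\to2-\frac t2\quad(0<t\le1).$$

The proof is in Appendix D. Taking $t=1$ and $s\to0$ shows that (1) requires $c\ge2\log2$. The second limit is strictly log-concave. So the log-convexity of KL left open by Klartag and Ordentlich (2024, Section 1.4) is false, even for two log-concave distributions on the line.

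## 6 Auditing Fairness across Privacy Levels

An *audit of accuracy $\alpha$* is a deterministic procedure that knows only a bound $K\ge C_P(0),C_Q(0)$. It adaptively chooses finitely many noise levels $t>0$. At each one it receives $C_P(t)$ and $C_Q(t)$, with arbitrary errors of at most $\alpha/25$. It must output a function within $\alpha$ of $\widetilde{\mathrm{CD}}_t$ for all $t\in[1,2]$. By scaling, this covers any interval $[s,2s]$.

**Theorem 4.**

*(i) For arbitrary data in unrestricted dimension, no audit exists when $K>2\alpha$.*

*(ii) For log-concave data in any dimension, $6+40\sqrt{K/\alpha}$ levels suffice.*

*(iii) If $\alpha\ge1$, every audit for log-concave data needs at least $\lfloor\sqrt{K/\alpha}/96\rfloor$ levels in the worst case. This holds even when $d=1$ and one group is Gaussian.*

The proof is in Appendix E. Given Theorem 2, part (ii) is the classical rate for adaptive approximation of convex functions (see Rote, 1992). For (iii), we replace a short piece of a Gaussian log-density by its chord. The change is visible only in a narrow range of noise levels.

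## 7 Conclusion and Future Work

Whether a fairness measurement transfers to another privacy level depends on the shape of the classes. For arbitrary data, only monotonicity is available. For log-concave data, separability decreases convexly and at most exponentially, in every dimension.

Three questions remain. The best constant in (1) lies between $2\log2$ and $2.5\times10^5$, and a smaller upper bound is needed for numerical use. The audit lower bound does not cover small $\alpha$. Finally, Theorems 1 and 3(ii) let the dimension grow, and we do not characterize the curves available in a fixed dimension.

## References

- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- H.-B. Chen and J. Niles-Weed (2022). Asymptotics of smoothed Wasserstein distances. *Potential Anal.* arXiv:2005.00738.
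- H. Chernoff (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.
- M. Costa (1985). A new entropy power inequality. *IEEE Trans. Inf. Theory* 31.
- S. Dutta, D. Wei, H. Yueksel, P.-Y. Chen, S. Liu and K. Varshney (2020). Is there a trade-off between fairness and accuracy? *ICML.*
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- T. van Erven and P. Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60.
- Y. Gu and M. Sellke (2026). A counterexample to the Gaussian completely monotone conjecture. arXiv:2605.11656.
- T. S. Han and S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- B. Klartag and O. Ordentlich (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
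- B. Klartag and E. Putterman (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* 32.
- A. Nichani, H. Hsu, C.-F. Chen and H. Jeong (2026). Does privacy always harm fairness? Data-dependent trade-offs via Chernoff Information neural estimation. arXiv:2601.13698.
- J. Niles-Weed and I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS.*
- G. Rote (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.
- R. Schilling, R. Song and Z. Vondraček (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
- A. Wibisono (2025). Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. arXiv:2502.05623.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.

# Appendix

Appendix A constructs the staircases of Theorem 1. Appendix B differentiates $F$ and proves Theorem 2. Appendix C proves Lemma 1 and Theorem 3. Appendix D treats the Laplace example, and Appendix E proves the audit bounds. Throughout, $Z$ denotes a standard Gaussian variable.

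## A Arbitrary Curves

**Lemma 2 (Soft Covering Threshold).** *Let $R(t)=\frac12\log(1+1/t)$ and $\tau>0$. Let $\nu$ be uniform on $N=\lceil e^{dR(\tau)}\rceil$ independent points $X_j\sim\gamma_1$ in $\mathbb R^d$. As $d\to\infty$, $\mathbb E\,\mathrm{TV}(\nu*\gamma_t,\gamma_{1+t})$ tends to $0$ if $t>\tau$, and to $1$ if $0<t<\tau$.*

*Proof.* This argument is standard. Put
$$\imath(x,y)=\log\frac{\gamma_t(y-x)}{\gamma_{1+t}(y)},\qquad a=\frac d2\big(R(t)+R(\tau)\big),\qquad \pi_d=\Pr[\imath(X_1,X_1+\sqrt tZ)>a].$$
The variable inside this probability is a sum of $d$ i.i.d. terms of mean $R(t)$. Hence $\pi_d\to0$ if $t>\tau$, and $\pi_d\to1$ if $t<\tau$.

Let $t>\tau$, and draw $Y\sim\gamma_{1+t}$ independently. Twice the expected distance is $\mathbb E|N^{-1}\sum_je^{\imath(X_j,Y)}-1|$. Split each term according to whether $\imath\le a$, and center both parts conditionally on $Y$. Since $\mathbb E[e^{\imath(X_j,Y)}\mid Y]=1$, the first part has conditional variance at most $e^a/N$. The second has mean absolute value at most $2\pi_d$. Both tend to zero.

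Let $t<\tau$ and $E=\{y:\max_j\imath(X_j,y)>a\}$. Then $\gamma_{1+t}(E)\le Ne^{-a}\to0$, whereas $\mathbb E(\nu*\gamma_t)(E)\ge\pi_d\to1$. ∎

**Proof of Theorem 1.** Put $t_{n+1}=\infty$ and $c_{n+1}=0$, and choose $\tau_j\in(t_j,t_{j+1})$. By Markov's inequality, we can choose realizations $\nu_j$ with thresholds $\tau_j$ for which the limits of Lemma 2 hold at all of $t_1,\dots,t_n$. Define
$$P_1=e^{-c_1}\gamma_1+\sum_{j=1}^n(e^{-c_{j+1}}-e^{-c_j})\,\nu_j.$$
Since $P_1\ge e^{-c_1}P_0$, we have $C(0)\le c_1$.

At time $t_i$, the Gaussian component and the components with $j<i$ have total weight $w=e^{-c_i}$. Thus $p_1=wr+(1-w)r'$ for probability densities $r,r'$ with $\mathrm{TV}(r,p_0)\to0$ and $\mathrm{TV}(r',p_0)\to1$. Uniformly in $u$,
$$\int p_0^{1-u}p_1^u\ge w\int\min(p_0,r)\to w,$$
so $\limsup C(t_i)\le c_i$.

For the other direction, choose sets $E$ with $p_0(E)\to0$ and $r'(E)\to1$. Hölder's inequality on $E$ and $E^c$ gives
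$$\int p_0^{1-u}p_1^u\le p_0(E)^{1-u}+p_1(E^c)^u\le w^u+o(1).$$
Hence $\liminf C(t_i)\ge uc_i$ for every $u<1$. ∎

## B Convexity

### B.1 Setting

Let $P_0,P_1$ be log-concave and $t>0$. For a symmetric matrix write $A[v]=v^\top Av$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. With $p_i=e^{-V_i}$ and $\kappa=u(1-u)$, set
$$f=V_0-V_1,\qquad g=|\nabla f|^2,\qquad U=(1-u)V_0+uV_1,$$
$$A=\nabla^2V_0,\qquad B=\nabla^2V_1,\qquad M=\nabla^2f=A-B,$$
$$H=\nabla^2U=(1-u)A+uB,\qquad \widetilde H=uA+(1-u)B=H-(1-2u)M.$$
Convolution preserves log-concavity, so $A,B\succeq0$. In Appendices B and C, expectations are under $\mu\propto e^{-U}$ unless stated otherwise.

Locally uniformly in $t>0$, the densities $p_i$ decay exponentially, and $V_i$ and all its space and time derivatives grow at most polynomially. See Klartag and Putterman (2023, Lemma 2.2), applied after an arbitrarily small initial smoothing. Since $e^{-U}\le p_0+p_1$, the function $F$ is smooth on $[0,1]\times(0,\infty)$. These bounds also justify all differentiations under the integral and integrations by parts below.

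We use the **Brascamp–Lieb inequality**: for a probability measure proportional to $e^{-W}$ with $\nabla^2W\succ0$, and smooth square-integrable $\varphi$,
$$\operatorname{Var}\varphi\le\mathbb E\,(\nabla^2W)^{-1}[\nabla\varphi].$$

### B.2 Proofs

**Lemma 3.** *We have $\partial_u^2F=-\operatorname{Var}f$, $\ \partial_tF=-\frac\kappa2\mathbb Eg$, and*
$$\partial_t^2F=\frac\kappa2\Big(\mathbb E\|M\|^2+2\,\mathbb E\widetilde H[\nabla f]-\frac\kappa2\operatorname{Var}g\Big).\tag{2}$$

*Proof.* The first identity follows from $m:=e^{-U}=p_0e^{uf}$.

The heat equation reads $2\partial_tV_i=\Delta V_i-|\nabla V_i|^2$. Substituting $V_0=U+uf$ and $V_1=U-(1-u)f$ gives
$$2\partial_tm=\Delta m+\kappa gm,\qquad 2\partial_tf=\Delta f-2\nabla U\cdot\nabla f+(1-2u)g.$$
Integrating the first equation yields the formula for $\partial_tF$.

Apply $\nabla f\cdot\nabla$ to the second equation. Using $\nabla g=2M\nabla f$ and $\nabla f\cdot\nabla\Delta f=\frac12\Delta g-\|M\|^2$, we get
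$$\partial_tg=\tfrac12\Delta g-\nabla U\cdot\nabla g-\|M\|^2-2\widetilde H[\nabla f].$$
Since $\int g\,\Delta m=\int m\,\Delta g=\int m\,\nabla U\cdot\nabla g$,
$$\partial_t\int gm=\int m\Big(\frac\kappa2g^2-\|M\|^2-2\widetilde H[\nabla f]\Big).$$
The quotient rule now gives $\partial_t\mathbb Eg=\frac\kappa2\operatorname{Var}g-\mathbb E\|M\|^2-2\mathbb E\widetilde H[\nabla f]$, which is (2). ∎

**Proof of Theorem 2.** For all vectors $v,w$,
$$H[w]+\widetilde H[v]-2\sqrt\kappa\,w^\top Mv=A[\sqrt{1-u}\,w-\sqrt u\,v]+B[\sqrt u\,w+\sqrt{1-u}\,v]\ge0.$$
If $H\succ0$, the choice $w=\sqrt\kappa H^{-1}Mv$ gives $\kappa H^{-1}[Mv]\le\widetilde H[v]$. The Brascamp–Lieb inequality then yields
$$\kappa\operatorname{Var}g\le4\kappa\,\mathbb EH^{-1}[M\nabla f]\le4\,\mathbb E\widetilde H[\nabla f].$$
If $H$ is only semidefinite, apply this argument to $A+\epsilon\mathbf I$, $B+\epsilon\mathbf I$ and the measure proportional to $e^{-\epsilon|y|^2/2}\mu$. This leaves $f$ unchanged, and the outer inequality follows as $\epsilon\to0$.

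Substituting into (2) proves the bound. As a supremum of convex functions, $C$ is convex. ∎

## C Characterization of Log-Concave Curves

### C.1 The Nonlinear Terms

Assume $P_0\ne P_1$. In this subsection $t=1$, and we write
$$S=\operatorname{Var}f>0,\qquad J=\mathbb Eg>0.$$
Let $\nabla^3V\cdot v$ denote the matrix with entries $\sum_k\partial_{ijk}V\,v_k$.

**Lemma 4.** *At every point, $0\preceq A\preceq\mathbf I$ and $\|\nabla^3V_0\cdot v\|\le2\sqrt{A[v]}$ for all $v$. The same holds for $B$ and $V_1$. In particular, $\|M\|_{\mathrm{op}}\le1$ and*
$$\|\nabla^3f\cdot v\|\le2\big(\sqrt{A[v]}+\sqrt{B[v]}\big)\le4|v|.\tag{3}$$

*Proof.* Fix $y$, and let $\nu(dx)\propto e^{-|x-y|^2/2}P_0(dx)$. Put $\xi=x-\mathbb E_\nu x$ and $\Sigma=\mathbb E_\nu\xi\xi^\top$. Differentiating the convolution gives
$$A=\mathbf I-\Sigma,\qquad\nabla^3V_0=-\mathbb E_\nu\,\xi^{\otimes3}.$$
Thus $0\preceq A,\Sigma\preceq\mathbf I$.

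The measure $\nu$ is 1-strongly log-concave on its affine hull. By Brascamp–Lieb it satisfies $\operatorname{Var}_\nu\varphi\le\mathbb E_\nu|\nabla\varphi|^2$. Hence the bilinear form
$$\mathcal E(\varphi,\psi)=\mathbb E_\nu[\nabla\varphi\cdot\nabla\psi]-\operatorname{Cov}_\nu(\varphi,\psi)$$
is positive semidefinite. Take $\varphi=v\cdot\xi$ and $\psi=D[\xi]$, with $D$ symmetric. Then
$$\mathcal E(\varphi,\varphi)=A[v],\qquad\mathcal E(\psi,\psi)\le4\operatorname{tr}(D\Sigma D)\le4\|D\|^2,\qquad\mathcal E(\varphi,\psi)=\langle\nabla^3V_0\cdot v,D\rangle.$$
Apply Cauchy–Schwarz to $\mathcal E$ and maximize over $\|D\|=1$. ∎

For a vector field $Y$, put $\nabla^*Y=\nabla U\cdot Y-\operatorname{div}Y$, so that $\mathbb E[\varphi\,\nabla^*Y]=\mathbb E[\nabla\varphi\cdot Y]$. Taking $\varphi=f-\mathbb Ef$ gives
$$\big(\mathbb E[\nabla f\cdot Y]\big)^2\le S\,\mathbb E(\nabla^*Y)^2.\tag{4}$$
Since $\partial_i\nabla^*Y=(HY)_i+\nabla^*\partial_iY$, two integrations by parts give Bochner's identity
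$$\mathbb E(\nabla^*Y)^2=\mathbb E\Big(H[Y]+\sum_{i,j}\partial_iY_j\,\partial_jY_i\Big)\le\mathbb E\big(H[Y]+\|\nabla Y\|^2\big),\tag{5}$$
with equality when $Y$ is a gradient.

**Lemma 5.** $\kappa\operatorname{Var}g\le36S$.

*Proof.* Let $\varphi\in C_c^\infty$, $Y=M\nabla\varphi$ and $w=\sqrt{A[\nabla\varphi]}+\sqrt{B[\nabla\varphi]}$. By Cauchy–Schwarz, $w^2\le H[\nabla\varphi]/\kappa$.

By (3), $\|\nabla Y\|\le2w+\|\nabla^2\varphi\|$. Since $A^2\preceq A$ and $B^2\preceq B$, we also have $H[Y]\le|Y|^2\le w^2$. Using (5) first for $Y$ and then for $\nabla\varphi$,
$$\mathbb E(\nabla^*Y)^2\le\mathbb E\big(9w^2+2\|\nabla^2\varphi\|^2\big)\le\frac9\kappa\,\mathbb E(\nabla^*\nabla\varphi)^2.$$
Now $\mathbb E[g\,\nabla^*\nabla\varphi]=\mathbb E[\nabla g\cdot\nabla\varphi]=2\mathbb E[\nabla f\cdot Y]$. By (4),
$$\big(\mathbb E[g\,\nabla^*\nabla\varphi]\big)^2\le\frac{36S}\kappa\,\mathbb E(\nabla^*\nabla\varphi)^2.$$
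The operator $\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty$ (Bakry, Gentil and Ledoux, 2014, Corollary 3.2.2), and the kernel of its closure consists of the constants. So the functions $\nabla^*\nabla\varphi$ are dense among the mean-zero functions of $L^2(\mu)$. Let them tend to $g-\mathbb Eg$. ∎

**Lemma 6.** $|\mathbb EM[\nabla f]|\le18\sqrt{SJ}$.

*Proof.* We first bound $T=\mathbb E\operatorname{tr}M^4$. For symmetric $D$ we have $\|M^2D\|=\|DM^2\|$ and $\|MDM\|\le\|DM^2\|$. The latter follows by diagonalizing $M$ and using $2a^2b^2\le a^4+b^4$. The product rule and (3) therefore give
$$\sum_i\|\partial_i(M^3)\|^2\le9\sum_i\|(\partial_iM)M^2\|^2=9\sum_j\|\nabla^3f\cdot M^2e_j\|^2\le144\operatorname{tr}M^4.$$
Also $\sum_jH[M^3e_j]\le\operatorname{tr}M^6\le\operatorname{tr}M^4$. By (5), $\sum_j\mathbb E(\nabla^*(M^3e_j))^2\le145T$. Since $Me_j=\nabla\partial_jf$,
$$T=\sum_j\mathbb E\big[\partial_jf\;\nabla^*(M^3e_j)\big]\le\sqrt{145\,JT}.$$
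As $T$ is finite, $T\le145J$.

Now take $Y=M\nabla f$. Then $\nabla Y=\nabla^3f\cdot\nabla f+M^2$ and $H[Y]\le g$. By (3) and (5),
$$\mathbb E(\nabla^*Y)^2\le J+32J+2T\le323J.$$
The claim follows from (4). ∎

### C.2 Proof of Lemma 1

Dividing the features by $\sqrt{t_0}$ replaces $\Phi(t)$ by $\Phi(t_0t)$, so it suffices to treat $t=1$. By (4) and (5) with $Y=\nabla f$,
$$\mathbb E\|M\|^2+\mathbb EH[\nabla f]\ge J^2/S.$$
Insert $\widetilde H=H-(1-2u)M$ into (2), discard one copy of $\mathbb EH[\nabla f]\ge0$, and apply Lemmas 5 and 6:
$$\partial_t^2F\ge\frac\kappa2\Big(\frac{J^2}S-36\sqrt{SJ}-18S\Big).\tag{6}$$
Both $F$ and $\kappa$ vanish at $u=0$ and $u=1$. Integrating by parts twice in $u$ and using Lemma 3,
$$\Phi=\int_0^1\frac\kappa2S\,du,\qquad-\Phi'=\int_0^1\frac\kappa2J\,du.$$
By Cauchy–Schwarz,
$$\int_0^1\frac\kappa2\frac{J^2}S\,du\ge\frac{\Phi'^2}\Phi,\qquad\int_0^1\frac\kappa2\sqrt{SJ}\,du\le\sqrt{\Phi\,|\Phi'|}.$$
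Integrate (6) over $u$ and divide by $\Phi$. ∎

### C.3 Proof of Theorem 3(i)

**Step 1: the decay rate of $\Phi$ is almost nonincreasing.** Differentiation gives $tk'=k+k^2-t^2\Phi''/\Phi$. Theorem 2 gives $\Phi''\ge0$. Together with Lemma 1, this yields
$$tk'\le k+\min(k^2,\,36\sqrt k+18)\le k\big(1+\psi(k)\big),\qquad\psi(z)=\min(z,\,54/\sqrt z).$$
Define
$$G(k)=\int_0^k\frac{\psi(z)}{z(1+\psi(z))}\,dz.$$
The integrand is at most each of $1$, $1/z$ and $54z^{-3/2}$. Splitting the integral at $1$ and $54^2$ gives $0\le G\le3+2\log54$. Moreover,
$$\frac d{dt}\big(\log k-G(k)\big)=\frac{k'}{k(1+\psi(k))}\le\frac1t.$$
Hence the rate $\theta(t)=k(t)/t=-\Phi'(t)/\Phi(t)$ satisfies
$$\theta(t)\le c_1\theta(s)\quad(0<s<t),\qquad c_1=54^2e^3<6\times10^4.$$
In particular, every value of $\theta$ after time $s$ is at most $c_1$ times its average over $(0,s)$. So $\ell_\Phi(t):=\log(\Phi(0+)/\Phi(t))=\int_0^t\theta$ satisfies
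$$\ell_\Phi(t)\le c_1\frac ts\,\ell_\Phi(s).\tag{7}$$

**Step 2: from $\Phi$ to $C$.** A nonnegative concave function on $[0,1]$ has integral at least half its maximum. Thus $\Phi\le C\le2\Phi$ and $|\ell-\ell_\Phi|\le\log2$. Fix $s<t$.

- If $\ell(s)\ge\log2$, then (7) gives $\ell(t)\le c_1\frac ts(\ell(s)+\log2)+\log2\le(2c_1+1)\frac ts\ell(s)$.
- If $\ell(t)\le\log2$, then convexity of $C$ gives $\frac12\ell(t)\le1-e^{-\ell(t)}\le\frac ts(1-e^{-\ell(s)})\le\frac ts\ell(s)$.
- Otherwise $\ell(r)=\log2$ for some $r\in(s,t)$. Apply the second case to $(s,r)$ and the first to $(r,t)$.

In all cases $\ell(t)\le(4c_1+2)\frac ts\ell(s)$, which proves (1).

**Step 3: the concave loss.** By (1) and monotonicity, $\ell(t)\le(1+ct/s)\ell(s)$ for all $s,t>0$. Define
$$\omega(t)=\inf_{s>0}\,(1+ct/s)\,\ell(s).$$
This function is concave and nondecreasing, and $\ell\le\omega$. Taking $s=t$ gives $\omega\le(1+c)\ell$. Since $\ell(0+)=0$, also $\omega(0)=\omega(0+)=0$. ∎

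### C.4 Proof of Theorem 3(ii)

Let $\mathcal C$ be the closure of the set of finite log-concave curves under locally uniform convergence on $[0,\infty)$. For monotone functions with a continuous limit, it suffices to check pointwise convergence.

**Step 1: mixtures of exponentials.** Take distinct $z_1,\dots,z_r>0$ and weights $w_j>0$ summing to one. On $\mathbb R$, set
$$h(x)=\sum_j\sqrt{w_j}\sin(\sqrt{z_j}\,x),\qquad P_0=\mathcal N(0,n),\qquad P_1=(1+\epsilon h)P_0.$$
The function $h$ is odd and bounded, and $(\log(1+\epsilon h))''=O(\epsilon)$ uniformly. So for fixed $n$ and small $\epsilon$, $P_1$ is a log-concave probability measure.

After adding noise, $p_1/p_0=1+\epsilon h_t$, where
$$h_t(y)=\sum_j\sqrt{w_j}\,\exp\Big(-\frac{z_jnt}{2(n+t)}\Big)\sin\Big(\frac{\sqrt{z_j}\,ny}{n+t}\Big).$$
A Taylor expansion, uniform in $u$, gives $C(t)=\frac{\epsilon^2}8\mathbb E_{p_0}h_t^2+O(\epsilon^3)$.

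The pair $P_0^{\otimes m},P_1^{\otimes m}$ is log-concave and has curve $mC$. Taking $\epsilon^2=16K/m$ and $m\to\infty$ shows that $2K\,\mathbb E_{p_0}h_t^2\in\mathcal C$. As $n\to\infty$, each squared sine has mean tending to $1/2$, and the cross terms vanish. Hence $K\sum_jw_je^{-z_jt}\in\mathcal C$. By weak approximation,
$$K\int e^{-zt}\,\pi(dz)\in\mathcal C\quad\text{for every probability measure }\pi\text{ on }[0,\infty).\tag{8}$$

**Step 2: a given concave loss.** Write $\omega'(t+)=\beta+\nu((t,\infty))$, with $\beta\ge0$ and $\nu$ a positive measure on $(0,\infty)$. Then $\omega(t)=\beta t+\int\min(t,a)\,\nu(da)$. Define
$$b(t)=\beta t+\int a(1-e^{-t/a})\,\nu(da).$$
Since $(1-1/e)\min(x,1)\le1-e^{-x}\le\min(x,1)$, we have $(1-1/e)\omega\le b\le\omega$. If $\omega$ is linear, then $\nu=0$ and $b=\omega$.

By its form, $b$ is a Bernstein function with $b(0+)=0$. For any such function, $e^{-b}$ is the Laplace transform of a probability measure on $[0,\infty)$ (Schilling, Song and Vondraček, 2012, Chapters 1 and 3). By (8), $Ke^{-b}\in\mathcal C$. ∎

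## D The Laplace Example

**Proof of Proposition 1.** Let $X\sim P_0$ and $Y=X+\sqrt tZ$. For every real $x$, the density of $X$ is at most $\frac\lambda2e^{-\lambda x}$, and $\Pr[X>x]\le\frac12e^{-\lambda x}$. Convolving gives
$$p_0(y)\le\tfrac\lambda2e^{-\lambda y+\lambda^2t/2},\qquad\Pr[Y>y]\le\tfrac12e^{-\lambda y+\lambda^2t/2}.\tag{9}$$
A reflection exchanges the two classes, so $u=1/2$ is optimal and
$$e^{-C(t)}=\int\sqrt{p_0(\lambda+z)\,p_0(\lambda-z)}\,dz.$$
By log-concavity the integrand is at most $p_0(\lambda)$. Use this for $|z|\le\lambda$, and Cauchy–Schwarz elsewhere:
$$e^{-C(t)}\le2\lambda\,p_0(\lambda)+2\sqrt{\Pr[Y>2\lambda]}\le(\lambda^2+2)\,e^{-\lambda^2(1-t/2)}.$$
Conversely, $p_0$ is even and unimodal, so for $0\le t\le1$,
$$e^{-C(t)}\ge\int\min(p_0,p_1)=2\Pr[Y>\lambda]\ge2\Pr[X>\lambda(1-t)]\,\Pr[Z>\lambda\sqrt t].$$
The right side is $e^{-\lambda^2(1-t/2)+o(\lambda^2)}$. This proves the first limit.

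For the second, shift the mean of the noise by $\lambda t$ and apply Jensen's inequality:
$$-\log p_0(y)\le\lambda\,\mathbb E|y-\lambda t-\sqrt tZ|+\lambda^2t/2-\log(\lambda/2).$$
Under $p_1$, the variable $y$ has mean $2\lambda$ and bounded variance. Combining this bound with (9) gives $-\mathbb E_{p_1}\log p_0=\lambda^2(2-t/2)+O(\lambda)$. The entropy of $p_1$ lies between those of Gaussians with variances $t$ and $t+2/\lambda^2$, so it is $O(1)$ for fixed $t>0$. ∎

## E Audit Bounds

**Proof of Theorem 4(i).** For both groups, answer $K$ to every query below $2$ and $0$ to every other query. When the audit stops, choose $t^*\in(1,2)$ larger than all queries below $2$. Theorem 1 gives two pairs consistent with the answers, one with $C(t^*)$ arbitrarily close to $K$ and one with $C(t^*)$ arbitrarily close to $0$. The answers are therefore consistent with both $\widetilde{\mathrm{CD}}_{t^*}=0$ and $\widetilde{\mathrm{CD}}_{t^*}>2\alpha$. ∎

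**Proof of Theorem 4(ii).** Treat each curve separately, and put $\epsilon=\alpha/25$. For an interval $[a,b]$, let
$$\Gamma=\tfrac12\big(C(a)+C(b)\big)-C\big(\tfrac{a+b}2\big).$$
Starting from $[1,2]$, bisect an interval whenever its measured $\Gamma$ exceeds $3\epsilon$. On the remaining intervals, output the chord through the measured endpoints.

On an interval that is not bisected, $\Gamma\le5\epsilon$. The true chord minus $C$ is concave and nonnegative, so it is at most $2\Gamma$. The output thus has error at most $11\epsilon<\alpha/2$, and the absolute difference of the two outputs is within $\alpha$ of $\widetilde{\mathrm{CD}}_t$.

On a bisected interval,
$$\epsilon<\Gamma\le\tfrac{b-a}4\big(C'(b-)-C'(a+)\big).$$
Convexity and $0\le C\le K$ imply that the slopes of $C$ on $[1,2]$ lie in $[-K,0]$. With $D=K/(4\epsilon)$, at most $\min(2^j,2^{-j}D)$ intervals of length $2^{-j}$ are therefore bisected. Summing over $j$ gives at most $4\sqrt D=10\sqrt{K/\alpha}$ bisections. Each curve needs three initial levels and two more per bisection. ∎

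**Proof of Theorem 4(iii).** Put $L=\sqrt K$, $r=4\sqrt\alpha$ and $x(t)=L/(1+t)$. The range $x([1,2])=[L/3,L/2]$ contains $n=\lfloor\sqrt{K/\alpha}/96\rfloor$ disjoint windows of the form $(z-2r,z+2r)$. We may assume $n\ge1$.

Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(2L,1)$, so that $C_P(0)=K/2$. For a window with center $z$, define
$$h(x)=\tfrac12\big(r^2-(x-z)^2\big)_+,\qquad\rho(a)=\mathbb Ee^{-h(a+Z)},\qquad Q_0=e^{-h}P_0/\rho(0).$$
Let $Q_1$ be the reflection of $Q_0$ about $L$. Both are log-concave, because $x^2/2+h(x)$ is the maximum of $x^2/2$ and an affine function.

Let $G(y)=\mathbb E[e^{-h(X)}\mid X+\sqrt tZ=y]\in(0,1]$, where $X\sim P_0$. By symmetry, $u=1/2$ is optimal for both groups, and
$$e^{C_P(t)-C_Q(t)}=\frac{\mathbb E\sqrt{G(Y)\,G(2L-Y)}}{\rho(0)},\qquad Y\sim\mathcal N(L,1+t).$$
The conditional law of $X$ given $y$ is $\mathcal N(\frac y{1+t},\frac t{1+t})$. Hence $\mathbb EG(Y)=\mathbb EG(2L-Y)=\rho(x(t))$. Since $a+b-1\le\sqrt{ab}\le(a+b)/2$ on $[0,1]^2$,
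$$\frac{2\rho(x(t))-1}{\rho(0)}\le e^{C_P(t)-C_Q(t)}\le\frac{\rho(x(t))}{\rho(0)}.\tag{10}$$

For $a$ outside the window, which includes $a=0$ and $a=L$, we have $\rho(a)\ge1-\Pr[Z>r]\ge1-\frac12e^{-r^2/2}$. By (10), whenever $x(t)$ is outside the window,
$$\widetilde{\mathrm{CD}}_t\le2e^{-r^2/2}\le\alpha/25.$$
In particular, $C_Q(0)\le K$.

At the center of the window, direct integration gives
$$\rho(z)=2\Pr[Z>r]+\frac{2r}{\sqrt{2\pi}}e^{-r^2/2}\le(1+r)e^{-r^2/2}.$$
So when $x(t)=z$, (10) gives $\widetilde{\mathrm{CD}}_t\ge8\alpha-\log(2+8\sqrt\alpha)>2\alpha$.

Now answer every query with $C_P(t)$ for both groups. An audit using fewer than $n$ levels misses some window. Its answers are then consistent both with two copies of $P$ and with the groups $P,Q$ built for that window. No output is within $\alpha$ of both. ∎
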